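# Anchor Graphs Made Optimal: A Sharp Variance Law for Semi-Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S3GD method of Mu, Liu and Fan stabilizes a stochastic gradient by interpolating the loss derivative of each sample from $k$ out of $m$ anchors. We ask how much variance such a graph can remove when the data have no cluster or manifold structure. For smooth losses and data in the unit ball of $\mathbb R^d$, we prove that the minimax mean-square interpolation residual is, up to universal constants,
$$\frac{m^{-2/d}}{\min\{d,\log (em)\}\cdot\min\{d,\log (ek)\}}$$
for all $d$ and all $1\le k\le m$. In high dimension this is $1/(\log (em)\log (ek))$, although most samples may be far from every anchor. With nonnegative weights, as in S3GD, the factor involving $k$ disappears, and one neighbor is as good as any number. The optimal graph links each sample to noisy copies of itself and extrapolates to zero noise. The matching lower bound allows arbitrary anchors and arbitrarily large signed weights. We also show that $\sqrt{\log m\log k}$ governs the exponent of the residual for the logistic loss.

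## 1 Introduction

Fitting a linear predictor to samples $x_1,\dots,x_n\in\mathbb R^d$ usually means minimizing
$$F(w)=P(w)+R(w),\qquad P(w)=\frac1n\sum_{i=1}^n\psi(w^\top x_i), \tag{1}$$
where $\psi$ is a smooth loss and $R$ is a regularizer. For the logistic and squared hinge losses, the label is absorbed into $x_i$. For the square loss, the labels contribute a linear term, which is absorbed into $R$.

SVRG [2, 3] cancels the noise of a stochastic gradient by periodically evaluating all $n$ derivatives. Mu, Liu and Fan [1] avoid these passes with an *anchor-sample graph*. Their method, S3GD, evaluates $\psi'$ at $m$ anchors $z_j$ and propagates the values through a matrix $M$ with $k$ nonzero entries per row:
$$\psi'(w^\top x_i)\approx\sum_{j}M_{ij}\,\psi'(w^\top z_j). \tag{2}$$
The graph is built once, from the features alone, and must then serve every $w$. The error in (2) determines the noise that remains at the optimum. This paper asks: *how small can that error be made with $m$ anchors and $k$ edges per sample?*

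Existing analyses of gradient sharing rely on proximity. Hofmann et al. [4] bound the error by distances between neighbors. Allen-Zhu et al. [5] assume tight clusters, and Jadbabaie et al. [6] interpolate on a low-dimensional grid. For a Lipschitz derivative and general data, proximity gives a squared error of order $m^{-2/d}$, which says nothing once $d\gg\log m$. Dimension-free coresets [7] approximate the total loss, whereas (2) has to predict individual samples.

We determine the answer in all three parameters. Our contributions are as follows.

- **An optimal graph.** We construct a graph that improves the proximity bound by the factor $\min\{d,\log(em)\}\cdot\min\{d,\log(ek)\}$. The S3GD update and its cost are unchanged.
- **A matching lower bound.** No graph does better, whatever the size of its weights. Nonnegative weights gain exactly the first factor and not the second (Theorem 3.1).
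- **Consequences for optimization.** We bound the error floor of S3GD and show that the rate is sharp for its gradient variance at the optimum (Theorem 3.2). For the logistic loss we determine the exponent of the residual up to constants (Theorem 4.1).

The two extreme cases of the high-dimensional upper bound have close precedents. At $k=1$, the rate $1/\log m$ parallels Eldan's measure decomposition [8], its Gaussian-channel proof [9], and the covariance-loss theorems [10, 11], whose projection step we borrow. At $k=m$, the rate $1/\log^2m$ is what polynomial approximation followed by low-rank compression suggests [12, 13]. To our knowledge, the law between these extremes, its dependence on $d$, and the lower bound for sparse graphs with unrestricted weights are new.

Several tools come from elsewhere. Extrapolation to zero noise is the idea of SIMEX [14], and logarithmic rates are typical of Gaussian deconvolution [15]. Simulating a noisy channel by rejection sampling from a codebook follows [16]. Negative weights are known to reduce bias in nearest-neighbor rules [17]. Our lower bound combines analytic continuation with a form of Vybíral's Schur product inequality [18, 19].

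Section 2 defines the problem and gives the construction. Section 3 contains the main proofs. Section 4 treats the logistic loss and the original clustering rule, and Section 5 concludes.

## 2 The Proposed Algorithm

### 2.1 Notations and Assumptions

Vector norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. For $a\in\mathbb R^n$ let $\|a\|_n^2=\frac1n\sum_ia_i^2$. We write
$$\Lambda_m=\min\{d,\log(em)\},\qquad \Lambda_k=\min\{d,\log(ek)\}.$$

**Assumption 2.1 (bounded features).** $\|x_i\|\le1$ for all $i$.

**Assumption 2.2 (smoothness).** The derivative $\phi=\psi'$ is $L$-Lipschitz.

An *$(m,k)$-graph* consists of at most $m$ anchors $z_j\in\mathbb R^d$ and a real matrix $M$. Each row of $M$ sums to one and has at most $k$ nonzero entries. The *residual* of the graph and its worst-case size are
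$$\varepsilon_i(w,\phi)=\phi(w^\top x_i)-\sum_jM_{ij}\phi(w^\top z_j),\qquad 
\mathcal V=\sup_{\|w\|\le1,\ \mathrm{Lip}(\phi)\le1}\|\varepsilon(w,\phi)\|_n^2 .$$
The condition on row sums costs nothing, since without it constant functions make $\mathcal V$ infinite. Rescaling $\phi$ shows that, for all $w$ and all $L$-Lipschitz $\phi$,
$$\|\varepsilon(w,\phi)\|_n^2\le L^2\|w\|^2\,\mathcal V. \tag{3}$$
Every 1-Lipschitz function is a difference of two nondecreasing 1-Lipschitz functions. Restricting to convex losses therefore changes $\mathcal V$ by at most a factor of 4.

The minimax residual is
$$V(m,k,d)=\sup_{n,\ x_1,\dots,x_n}\ \inf_{(m,k)\text{-graphs}}\mathcal V .$$
We define $V_+(m,k,d)$ in the same way, with $M\ge0$.

### 2.2 Algorithmic Framework

S3GD keeps a snapshot $\tilde w$. In each of $k_{in}$ inner iterations it draws $i$ uniformly and sets $w\leftarrow\mathrm{prox}_{\eta R}(w-\eta g)$, where
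$$g=\phi(w^\top x_i)\,x_i-\hat\phi_i\,x_i+\frac1n\sum_{l=1}^n\hat\phi_l\,x_l,\qquad \hat\phi_l=\sum_jM_{lj}\phi(\tilde w^\top z_j).$$
As in [3], we take the next snapshot to be the average of the inner iterates. The estimate $g$ is unbiased. If $g_{\rm SVRG}$ denotes the same expression with $\phi(\tilde w^\top x_l)$ in place of $\hat\phi_l$, then
$$g=g_{\rm SVRG}+\varepsilon_i(\tilde w,\phi)\,x_i-\frac1n\sum_l\varepsilon_l(\tilde w,\phi)\,x_l . \tag{4}$$

### 2.3 Gradient Approximation by Noise Extrapolation

In high dimension, $m$ anchors cannot supply a close neighbor for every sample. They can, however, supply a copy of every sample corrupted by Gaussian noise of variance about $1/\log m$ per coordinate. Averaging such copies blurs $\phi$. We undo part of the blur by combining about $\log k$ noise levels with signed coefficients.

Let $m$ exceed a large universal constant $m_0$, and let $k\le m^{0.01}$. Other budgets are reduced to this case in Theorem 3.1. Set
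$$N=\max\Big\{1,\Big\lfloor\frac{\log k}{10}\Big\rfloor\Big\},\qquad k_1=\Big\lfloor\frac kN\Big\rfloor,\qquad \sigma^2=\frac{30}{N\log m},\qquad \rho=m^{0.01}.$$
Let $\chi(u)=\min\{1,(3u-1)_+\}$. The coefficients $c_r$ are those of its Bernstein polynomial,
$$p(q)=\sum_{l=0}^N\chi(l/N)\binom Nl q^l(1-q)^{N-l}=\sum_{N/3<r\le N}c_rq^r .$$
No power $r\le N/3$ occurs, so no low noise level will be needed. We have $\sum_rc_r=p(1)=1$ and $\sum_r|c_r|\le\sum_l\binom Nl2^{N-l}=3^N$. If $N=1$ then $p(q)=q$, and otherwise $k\ge e^{10N}$. In both cases
$$\sum_r|c_r|\le k,\qquad \frac1{k_1}\Big(\sum_r|c_r|\Big)^2\le k^{-1/2}. \tag{5}$$

**Algorithm 1: Extrapolating anchor graph**

1. If $n\le m$, make each sample its own anchor and stop.
2. Let $\mathcal S$ be spanned by the top $D=\min\{d,\lceil k\log m\rceil\}$ eigenvectors of $\Sigma=\frac1n\sum_ix_ix_i^\top$. Let $\bar x_i$ be the projection of $x_i$ onto $\mathcal S$.
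3. Split the samples into $T=\lfloor m^{0.4}\rfloor$ groups of size at most $2n/T$.
4. For each integer $r\in(N/3,N]$, create $k_1$ *slots* of level $r$. For each group and each slot, independently draw $\lfloor\sqrt m\rfloor$ anchors from $\mathcal N(0,r\sigma^2I_{\mathcal S})$. Add the origin as an anchor.
5. For each sample $i$ and each slot, scan the anchors of that slot in the sample's group. Using independent coins, accept $z$ with probability
$$\min\{1,\,m^{-0.4}\lambda(z)\}\,\mathbf 1\{\|z\|\le\rho\},\qquad \lambda(z)=\exp\frac{\bar x_i^\top z-\|\bar x_i\|^2/2}{r\sigma^2}.$$
Link $i$ with weight $c_r/k_1$ to the first accepted anchor, or to the origin if none is accepted.

There are at most $k$ slots and at most $1+m^{0.91}\le m$ anchors, so the output is an $(m,k)$-graph. It does not depend on the loss.

### 2.4 Algorithmic Complexity

After one eigendecomposition, the construction takes $O(nmd)$ operations, the same order as the neighbor search in [1]. The vectors $\sum_iM_{ij}x_i$ are precomputed. S3GD then takes $O(md)$ operations per snapshot and $O(d+k)$ per gradient, with $O(md+nk)$ extra storage.

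## 3 Variance and Convergence Analysis

Four lemmas precede the main theorem. The first two give the upper bound. With $\xi$ a standard normal variable, define the extrapolated blur
$$K_h\phi(t)=\sum_rc_r\,\mathbb E\,\phi(t+h\sqrt r\,\xi).$$
Each term blurs at scale $h\sqrt N$, but the combination is accurate at scale $h$.

**Lemma 3.1.** *If $\phi$ is $L$-Lipschitz, then $\|\phi-K_h\phi\|_\infty\le CLh$, uniformly in $N$.*

*Proof.* By scaling, take $h=1$. The signed measure $\delta_0-\sum_rc_r\mathcal N(0,r)$ has mass zero, so its distribution function $U$ has Gaussian tails. Integration by parts gives $\|\phi-K_1\phi\|_\infty\le L\|U\|_{L^1}$. Up to a constant of modulus one, the Fourier transform of $U$ is
$$f(s)=\frac{1-p(e^{-s^2/2})}{s}.$$
On $[0,1]$ we have $0\le p\le1$. We also have $0\le p'\le3$, because $p'$ is an average of the numbers $N[\chi(\frac{l+1}N)-\chi(\frac lN)]$. Hence
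$$0\le1-p(e^{-s^2/2})\le\min\{1,\tfrac32s^2\}. \tag{6}$$
It follows that
$$|f(s)|\le\min\{|s|^{-1},\tfrac32|s|\},\qquad |f'(s)|\le3e^{-s^2/2}+\min\{s^{-2},\tfrac32\}.$$
By Cauchy–Schwarz and Plancherel,
$$\|U\|_{L^1}^2\le\pi\int(1+t^2)U(t)^2\,dt=\tfrac12\big(\|f\|_{L^2}^2+\|f'\|_{L^2}^2\big)\le C.\qquad\blacksquare$$

**Lemma 3.2.** *Let $m\ge m_0$, $k\le m^{0.01}$ and $\beta=k^{-1/4}(\log m)^{-1/2}$. With probability at least $1-1/m$, the output of Algorithm 1 satisfies*
$$\|\varepsilon(w,\phi)\|_n\le\sup_{0\le h\le\sigma\|w\|}\|\phi-K_h\phi\|_\infty+8\beta L\|w\| \tag{7}$$
*simultaneously for all $w$, all $L$ and all $L$-Lipschitz $\phi$.*

*Proof.* We may assume $n>m$. By scaling, it suffices to treat $\|w\|=1$, $L=1$ and $\phi(0)=0$. All estimates below hold for $m_0$ large enough. In particular, $\beta\ge m^{-0.003}$ and $\sqrt D\le m^{0.006}$.

*Projection.* Since $\operatorname{tr}\Sigma\le1$, every discarded eigenvalue is at most $1/(k\log m)\le\beta^2$. Replacing $x_i$ by $\bar x_i$ therefore changes $\|\varepsilon\|_n$ by at most $\beta$. Call the new residual $\bar\varepsilon$. It depends only on the projection of $w$, so from now on let $w\in\mathcal S$ with $\|w\|\le1$.

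*One slot.* Fix a sample $i$ and a slot of level $r$. Put $\tau^2=r\sigma^2$, so that $10/\log m<\tau^2\le1$. Then $\lambda$ is the density of $\gamma=\mathcal N(\bar x_i,\tau^2I_{\mathcal S})$ with respect to $\gamma_0=\mathcal N(0,\tau^2I_{\mathcal S})$, and
$$\int\lambda^2\,d\gamma_0=e^{\|\bar x_i\|^2/\tau^2}\le m^{0.1}.$$
The measure $\gamma'=\min\{\lambda,m^{0.4}\}\mathbf 1\{\|z\|\le\rho\}\,\gamma_0$ is dominated by $\gamma$. Its mass falls short of one by at most
$$m^{-0.4}\int\lambda^2\,d\gamma_0+\gamma(\|z\|>\rho)\le2m^{-0.3},$$
where the second term is bounded by Gaussian concentration.

Each anchor is thus accepted with probability at least $m^{-0.4}/2$, and the scan fails with probability at most $m^{-0.3}$. Given success, the selected anchor $\hat z$ has law proportional to $\gamma'$. So $\hat z$ can be coupled with $y\sim\gamma$ in such a way that $\Pr(\hat z\ne y)\le3m^{-0.3}$. Since $\|\hat z\|\le\rho$ and $\mathbb E\|y\|^4\le C\rho^4$, Cauchy–Schwarz gives
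$$(\mathbb E\|\hat z-y\|^2)^{1/2}\le Cm^{-0.065}. \tag{8}$$

*One sample.* The slots of a fixed sample are independent, so the coupled points $y$ can be taken independent. The sum $\sum_{\rm slots}(c_r/k_1)\phi(w^\top y)$ has mean $K_{\sigma\|w\|}\phi(w^\top\bar x_i)$. By (5), its variance is at most $\sum_rc_r^2r\sigma^2/k_1\le30\beta^2$. By (5) and (8), replacing each $y$ by $\hat z$ changes the sum by at most $Cm^{-0.055}$ in $L^2$. Therefore
$$\big(\mathbb E\|\bar\varepsilon(w,\phi)\|_n^2\big)^{1/2}\le\sup_{h\le\sigma}\|\phi-K_h\phi\|_\infty+6\beta. \tag{9}$$

*Uniformity.* Every linked anchor has norm at most $\rho$, so $|\bar\varepsilon_i|\le(1+k)\rho\le2m^{0.02}$. Thus $\|\bar\varepsilon\|_n^2$ is a sum of $T$ independent group contributions, each lying in $[0,8m^{0.04}/T]$. By Hoeffding's inequality, it exceeds its mean by $\beta^2/2$ with probability at most $\exp(-m^{0.3})$.

Take an $m^{-0.1}$-net of the unit ball of $\mathcal S$. Take also a sup-norm $m^{-0.1}$-net of the 1-Lipschitz functions on $[-\rho,\rho]$ that vanish at zero; piecewise linear functions on a grid provide one. The product of the two nets has log-cardinality at most
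$$D\log(3m^{0.1})+C\rho\, m^{0.1}\le Cm^{0.11}.$$
Moving $(w,\phi)$ to the net changes each $\bar\varepsilon_i$ by at most $(1+k)(1+\rho)m^{-0.1}$. It therefore changes $\|\bar\varepsilon\|_n^2$, and also its mean, by at most $16m^{-0.06}\le\beta^2/4$.

A union bound shows that, with probability at least $1-1/m$, we have $\|\bar\varepsilon\|_n^2\le\mathbb E\|\bar\varepsilon\|_n^2+\beta^2$ for all $(w,\phi)$. Together with (9) and the projection step, this proves (7). $\blacksquare$

We turn to the lower bound. A Gaussian bump centered at a sample is tiny at distant anchors, but large weights could amplify those tiny values. The next lemma controls this amplification through the *number* of terms alone.

**Lemma 3.3.** *Let $u_0=0$, and let $u_1,\dots,u_k\in\mathbb R^d$ have norm at least one. Let $\alpha_0=1$, and let $\alpha_1,\dots,\alpha_k$ be arbitrary reals. Define*
$$Q(b)=\sum_{j,l}\alpha_j\alpha_le^{-b\|u_j-u_l\|^2}=\mathbb E_{\theta\sim\mathcal N(0,2bI)}\Big|\sum_j\alpha_je^{\mathrm i\theta^\top u_j}\Big|^2 .$$
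*Let $\ell=\Lambda_k$, and let $t$ have density $\frac2\pi(1+t^2)^{-2}$ on $\mathbb R$. Then*
$$\sqrt{Q(10\ell)}+\tfrac14\,\mathbb E_t\sqrt{Q(\ell(1+t^2))}\ \ge\ \tfrac34. \tag{10}$$

*Proof.* Let $G(a)=\sum_j\alpha_je^{-a\|u_j\|^2}$. For complex $a$ with $\operatorname{Re}a>0$, put $b=|a|^2/\operatorname{Re}a$. We first show that
$$|G(a)|\le\min\Big\{\Big(\frac{|a|}{\operatorname{Re}a}\Big)^{d/2},\ \sqrt{k+1}\Big\}\sqrt{Q(b)}. \tag{11}$$

For the first bound, let $\gamma_a(\theta)=(4\pi a)^{-d/2}e^{-\|\theta\|^2/(4a)}$. Then
$$G(a)=\int\sum_j\alpha_je^{\mathrm i\theta^\top u_j}\,\gamma_a(\theta)\,d\theta.$$
Since $\operatorname{Re}(1/a)=1/b$, we have $|\gamma_a|=(b/|a|)^{d/2}\gamma_b$, and $\gamma_b$ is the density of $\mathcal N(0,2bI)$. Cauchy–Schwarz gives the bound.

The second bound is a Schur product inequality of the type in [18, 19]. Define
$$\Phi(u)=e^{-b\|u\|^2/2}\bigoplus_{s\ge0}\sqrt{b^s/s!}\;u^{\otimes s},\qquad\text{so that}\qquad \langle\Phi(u),\Phi(u')\rangle=e^{-b\|u-u'\|^2/2}.$$
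The operator $A=\sum_j\alpha_j\Phi(u_j)\Phi(u_j)^*$ has rank at most $k+1$ and squared Hilbert–Schmidt norm $Q(b)$. Its trace norm is therefore at most $\sqrt{(k+1)Q(b)}$.

Put $\zeta=1-a/b$, so that $|\zeta|^2=1-\operatorname{Re}a/b\le1$. Let $\Pi$ be the contraction that multiplies the $s$-th summand by $\zeta^s$. Then
$$\operatorname{tr}(A\Pi)=\sum_j\alpha_je^{-b(1-\zeta)\|u_j\|^2}=G(a),$$
which completes the proof of (11).

Now take $a=\ell(1+\mathrm it)$ and write $v=\sqrt{1+t^2}$, so that $b=\ell v^2$. Use the first bound in (11) if $\ell=d$, and the second if $\ell=\log(ek)$. In either case,
$$|G(a)|\le(ev)^{\ell/2}\sqrt{Q(\ell v^2)}.$$

Because $\|u_j\|\ge1$ for $j\ge1$, the function $(G(a)-1)e^a$ is bounded on the half-plane $\operatorname{Re}a\ge\ell$. Hence
$$W(a)=(G(a)-1)\,e^a\,(a/\ell)^{-\ell/2-3}$$
is analytic there and is $O(|a|^{-3})$. Cauchy's formula gives
$$W(10\ell)=\frac1{2\pi}\int_{\mathbb R}\frac{W(\ell(1+\mathrm it))}{9-\mathrm it}\,dt .$$
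The integrand has modulus at most $e^{3\ell/2}v^{-4}\big(1+\sqrt{Q(\ell v^2)}\big)$. Since $\ell\ge1$,
$$|G(10\ell)-1|\le250\big(\sqrt{10}\,e^{-8.5}\big)^\ell\Big(1+\mathbb E_t\sqrt{Q(\ell v^2)}\Big)\le\tfrac14+\tfrac14\,\mathbb E_t\sqrt{Q(\ell v^2)}.$$
Finally, (11) at the real point $a=10\ell$ gives $|G(10\ell)|\le\sqrt{Q(10\ell)}$. The triangle inequality yields (10). $\blacksquare$

**Lemma 3.4.** *Suppose that at least half of the samples are at distance at least $\delta$ from every anchor of an $(m,k)$-graph in $\mathbb R^d$. Then*
$$\mathcal V\ge\frac{\delta^2}{200\,d\,\Lambda_k}.$$
*If $M\ge0$, then $\mathcal V\ge\delta^2/(21d)$.*

*Proof.* Call these samples far. For a far sample $i$, apply Lemma 3.3 to its neighbors, with $u_j=(z_j-x_i)/\delta$ and $\alpha_j=-M_{ij}$. Then
$$Q_i(b)=\mathbb E_{\theta\sim\mathcal N(0,2bI)}\big[\varepsilon_i(\theta/\delta,\cos)^2+\varepsilon_i(\theta/\delta,\sin)^2\big].$$
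By (3), the average of $Q_i(b)$ over the far samples is at most $8bd\,\mathcal V/\delta^2$. Average (10) over these samples, and use Jensen's inequality together with $\mathbb E(1+t^2)=2$. This gives
$$\tfrac34\le\big(\sqrt{10}+\tfrac{\sqrt2}4\big)\sqrt{8\,d\,\Lambda_k\mathcal V/\delta^2},$$
which implies the first claim.

If $M\ge0$, the row sums give $G_i(1)\ge1-1/e$. By (11), $Q_i(1)\ge(1-1/e)^2$. Averaging gives the second claim. $\blacksquare$

We can now state the main result.

**Theorem 3.1.** *For all $d\ge1$ and $1\le k\le m$,*
$$V(m,k,d)\asymp\frac{m^{-2/d}}{\Lambda_m\Lambda_k},\qquad V_+(m,k,d)\asymp\frac{m^{-2/d}}{\Lambda_m}.$$

*Proof.* *Upper bounds.* We first show that every data set, in any dimension, has an $(m,k)$-graph with
$$\mathcal V\le\frac C{\log(em)\log(ek)}. \tag{12}$$
For $m<m_0$, a single anchor at the origin gives $\mathcal V\le1$. Otherwise run Algorithm 1 with degree $k'=\min\{k,\lfloor m^{0.01}\rfloor\}$, which satisfies $\log(ek')\ge c\log(ek)$. Lemmas 3.1 and 3.2 give $\mathcal V\le C(\sigma+\beta)^2$, and (12) follows.

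If $d\ge\frac14\log(em)$, then $m^{-2/d}\ge e^{-8}$ and (12) suffices.

If $d<\frac14\log(em)$, then $m\ge e^{3d}$, so $\delta=6m^{-1/d}<1$. A maximal $\delta$-separated subset of the data has at most $(3/\delta)^d=m/2^d$ points. It partitions the data into cells of radius at most $\delta$. In each cell apply (12), after translation and rescaling, with $2^d$ anchors and degree $\min\{k,2^d\}$. The union of these graphs is an $(m,k)$-graph with $\mathcal V\le C\delta^2/(d\Lambda_k)$, as required.

A graph with $k=1$ has all its nonzero weights equal to one. This case therefore gives the upper bound on $V_+$.

*Lower bounds.* Let $d'=\min\{d,\lceil\log m\rceil+2\}$ and $\delta=\frac12(2m)^{-1/d'}$. Then $d'\le3\Lambda_m$ and $\delta\ge m^{-1/d}/(4e)$. Take as data a maximal $2\delta$-separated subset $X_0$ of the unit ball of $\mathbb R^{d'}$. Comparing volumes gives $|X_0|\ge(2\delta)^{-d'}=2m$.

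Restricting $w$ to $\mathbb R^{d'}$ replaces the anchors by their projections onto that space. Each projected anchor is at distance less than $\delta$ from at most one sample. Lemma 3.4 in dimension $d'$ now gives both lower bounds. $\blacksquare$

The next theorem translates the residual into statements about S3GD.

**Theorem 3.2.**

*(a) Let $\psi$ be convex and let $F$ be $\mu$-strongly convex with minimizer $w^*$. Let $R$ be closed and convex, with closed domain contained in $\{\|w\|\le B\}$. Put $\Gamma=\sup_{\|w\|\le B}\|\varepsilon(w,\psi')\|_n^2$. If $\eta\le1/(64L)$ and $k_{in}\ge8/(\eta\mu)$, then the snapshots satisfy*
$$\mathbb EF(\tilde w_s)-F(w^*)\le(3/7)^s\big[F(\tilde w_0)-F(w^*)\big]+4\eta\Gamma .$$
*For the graph of Theorem 3.1, $\Gamma\le CL^2B^2m^{-2/d}/(\Lambda_m\Lambda_k)$.*

*(b) For $d\ge2$ there is a data set with the following property. For every $(m,k)$-graph there are a convex loss with $L=1$ and a strongly convex quadratic $R$ such that $\|w^*\|\le1$ and the variance of $g$ at $w=\tilde w=w^*$ is at least $c\,V(m,k,d)$.*

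*Proof.* (a) Within one outer iteration write $\Delta_t=\mathbb EF(w^t)-F(w^*)$, where $w^0=\tilde w$. We use two inequalities of Xiao and Zhang [3, Corollary 3 and Section 3.2 of the arXiv version]. The first is
$$\mathbb E\|g_{\rm SVRG}-\nabla P(w^{t-1})\|^2\le4L(\Delta_{t-1}+\Delta_0).$$
The second holds for every unbiased $g$ when $\eta\le1/L$:
$$\mathbb E\|w^t-w^*\|^2\le\mathbb E\|w^{t-1}-w^*\|^2-2\eta\Delta_t+2\eta^2\,\mathbb E\|g-\nabla P(w^{t-1})\|^2.$$
By (4), the last expectation is at most $8L(\Delta_{t-1}+\Delta_0)+2\Gamma$. Summing over $t$ and using strong convexity gives
$$2\eta(1-8\eta L)\sum_{t=1}^{k_{in}}\Delta_t\le\Big(\frac2\mu+16\eta^2L(k_{in}+1)\Big)\Delta_0+4\eta^2k_{in}\Gamma .$$
By convexity, the next snapshot has expected gap at most $\frac37\Delta_0+\frac{16}7\eta\Gamma$. Iterating proves the first claim. The bound on $\Gamma$ follows from (3).

(b) Choose orthonormal $v_1,v_2\in\mathbb R^{d'}$ and take the data
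$$(0.9v_1+0.1X_0)\cup(0.9v_2+0.1X_0).$$
The preceding lower bound applies with $\delta/10$. Hence some convex loss with $L=1$ and some $\|w\|\le1$ satisfy $\|\varepsilon(w,\psi')\|_n^2\ge cV(m,k,d)$.

Here $\|x_i\|^2\ge0.64$ and $\|\Sigma\|_{\rm op}\le(0.9/\sqrt2+0.1)^2<0.55$. By (4), the variance of $g$ at $\tilde w=w$ is
$$\frac1n\sum_i\varepsilon_i^2\|x_i\|^2-\Big\|\frac1n\sum_i\varepsilon_ix_i\Big\|^2\ge(0.64-0.55)\,\|\varepsilon\|_n^2 .$$
The choice $R(u)=\frac12\|u-w\|^2-\nabla P(w)^\top u$ makes $w$ the minimizer. $\blacksquare$

**Remarks.** In unrestricted dimension, reaching $\mathcal V\le\epsilon$ takes $\exp\Theta(1/\epsilon)$ anchors with nonnegative weights, whatever the degree. With signed weights and unrestricted degree it takes $\exp\Theta(1/\sqrt\epsilon)$. In low dimension, the degree helps until $\log k\asymp d$, and its total benefit is a factor of order $d$.

The convergence bound in [1] is expressed through a potential $H$ of the propagated gradient field. That field has Jacobian $\frac1n\sum_{i,j}M_{ij}\psi''(w^\top z_j)\,x_iz_j^\top$, which need not be symmetric, so $H$ need not exist. Theorem 3.2 uses no potential.

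## 4 Case Studies

### 4.1 The Logistic Loss

In Theorem 3.1 one graph serves all smooth losses. The product $\log m\log k$ persists when the loss is fixed and known in advance.

Let $\phi(t)=1/(1+e^{-t})$, which is the derivative of the logistic loss up to an additive constant. Let $V_{\rm lg}(m,k,B)$ be the minimax value of $\sup_{\|w\|\le B}\|\varepsilon(w,\phi)\|_n^2$ over data of any dimension. Here we admit the $(m,k)$-graphs with $\sum_j|M_{ij}|\le k$ for all $i$. By (5), these include the output of Algorithm 1.

**Theorem 4.1.** *There is a universal $c_0>0$ with the following property. If $\log(ek)\le c_0\log m$ and $\sqrt{\log m/\log(ek)}\le B\le\sqrt{\log m}$, then*
$$e^{-C\omega}\le V_{\rm lg}(m,k,B)\le Ce^{-c\omega},\qquad\text{where}\quad \omega=\frac{\sqrt{\log m\,\log(ek)}}B .$$

*Proof.* The hypotheses give $1\le\omega\le\log(ek)$. For small $c_0$ they also give $m\ge m_0$ and $k\le m^{0.01}$. Both bounds use the classical identity
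$$\phi(t)-\frac12=\int_0^\infty\frac{\sin(st)}{\sinh(\pi s)}\,ds. \tag{13}$$

*Upper bound.* We have $\sigma B\le C/\omega$. If $\sigma B>1$, then $\omega\le C$ and a single anchor suffices. Otherwise, for $0<h\le\sigma B\le1$, identity (13) gives
$$\|\phi-K_h\phi\|_\infty\le\int_0^\infty\frac{1-p(e^{-h^2s^2/2})}{\sinh(\pi s)}\,ds .$$
If $hs\le\frac12$, then $q=e^{-h^2s^2/2}\ge\frac78$. Hoeffding's inequality then gives
$$1-p(q)\le\Pr[\mathrm{Bin}(N,q)<2N/3]\le e^{-N/12}.$$
Taking the geometric mean with (6) bounds the numerator by $2se^{-N/24}$. The range $s>1/(2h)$ contributes at most $Ce^{-\pi/(2h)}$. By Lemma 3.2,
$$\|\varepsilon(w,\phi)\|_n\le C\big(e^{-N/24}+e^{-c\omega}+k^{-1/4}\big)\qquad\text{for all }\|w\|\le B.$$
Since $\omega\le\log(ek)\le CN$, the upper bound follows.

*Lower bound.* We test the residual against an orthogonal polynomial, in the spirit of spectral lower bounds for ridge functions [20]. Let $d=\lceil100\log m\rceil$. Random sign vectors and a union bound provide $2m$ unit samples with $|x_i^\top x_{i'}|\le\frac14$ for $i\ne i'$.

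For a unit vector $u$ and $i\ne i'$, we have $(u^\top x_i)^2+(u^\top x_{i'})^2\le\frac54$. So at most one sample has $|u^\top x_i|>0.8$. At least half of the samples therefore satisfy $|z_j^\top x_i|\le0.8\|z_j\|$ for every anchor.

Let $\xi\sim\mathcal N(0,I_d)$ and $w=a\xi$, where $a=B/(2\sqrt d)\le\frac12$. For odd $l$, let $H_l$ be the orthonormal Hermite polynomial of degree $l$. Put $f_l(a)=\mathbb E[\phi(a\xi_1)H_l(\xi_1)]$, so that $|f_l|\le1$. Then
$$\mathbb E\big[\phi(w^\top z)H_l(\xi^\top x_i)\big]=f_l(a\|z\|)\,\big(z^\top x_i/\|z\|\big)^l ,$$
and the left side vanishes when $z=0$. For the samples just identified, Cauchy–Schwarz gives
$$(\mathbb E\,\varepsilon_i^2)^{1/2}\ge|f_l(a)|-k\,(0.8)^l .$$

By (13) and the identity $\mathbb E[e^{\mathrm iu\xi_1}H_l(\xi_1)]=(\mathrm iu)^le^{-u^2/2}/\sqrt{l!}$,
$$|f_l(a)|=\frac1a\int_0^\infty\frac{u^le^{-u^2/2}}{\sqrt{l!}\,\sinh(\pi u/a)}\,du\ \ge\ e^{-7\sqrt l/a}=:\kappa .$$
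To see the inequality, restrict the integral to $[\sqrt l,\sqrt l+1]$. There $u^le^{-u^2/2}\ge e^{-1}(l/e)^{l/2}$ and $1/\sinh(\pi u/a)\ge2e^{-2\pi\sqrt l/a}$. Then use $l!\le e\sqrt l\,(l/e)^l$ and $a\le\frac12$.

Let $l$ be the least odd integer that is at least $C_1\log(ek)$, where $C_1\ge1$. Then
$$\log(1/\kappa)\le250\sqrt{C_1}\,\omega\le250\sqrt{C_1}\log(ek).$$
Fix the universal constant $C_1$ so large that $k(0.8)^l\le\kappa/2$. This gives $\mathbb E\|\varepsilon\|_n^2\ge\kappa^2/8$.

The event $\|w\|>B$ has probability at most $e^{-d/2}\le m^{-50}$, and always $|\varepsilon_i|\le1+k$. For small $c_0$, this event contributes at most $\kappa^2/16$ to the expectation. Hence some $\|w\|\le B$ has $\|\varepsilon\|_n^2\ge\kappa^2/16\ge e^{-C\omega}$. $\blacksquare$

### 4.2 Anchors Chosen by Clustering

In [1], the anchors are the samples nearest to the centers of an $m$-means clustering. This rule has no dimension-free guarantee, even when the clustering is exact.

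Take orthonormal $v_0,\dots,v_m$. For each $j\ge1$, take two copies of $(v_0+\sqrt8\,v_j)/3$ and one copy of $(-v_0+\sqrt8\,v_j)/3$. A cluster consisting of the two locations with the same $j$ costs $8/27$. Now consider a cluster of $t$ distinct locations that involves different values of $j$. At least half of its pairs of locations have squared distance at least $16/9$, so it costs at least $4(t-1)/9$. The numbers $t-1$ sum to $m$ over all clusters, so the optimal clustering groups the samples by $j$.

Every selected anchor then has $v_0$-coordinate $1/3$. With $w=v_0$ and $\phi(t)=t$, one third of the samples have residual $-2/3$, whatever the weights. Hence $\mathcal V\ge4/27$ for every $m$ and $k$, whereas the bound (12) tends to zero.

## 5 Concluding Remarks

We have determined, up to universal constants, how accurately an anchor-sample graph can propagate the derivatives of smooth losses. In high dimension the number of anchors and the degree enter through the product of their logarithms, and the degree matters only when negative edges are allowed.

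The results are worst-case statements. The constants in Algorithm 1 are large, and we report no experiments. The upper bound uses synthetic anchors, while the lower bound covers all anchors. We do not know whether anchors restricted to the training set attain the same rate for every $k$. It also remains open whether the bound on the weights in Theorem 4.1 can be removed.
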